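# Bayesian estimation of level sets with planar Voronoi priors: consistency inside and outside the Kullback–Leibler support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gayraud and Rousseau estimate density level sets with a prior on step functions, in which the tiles of a random Voronoi tessellation carry a Gaussian Markov field. For this field, on a compact convex subset of the plane, we prove three results.

1. The posterior is strongly consistent at every density of finite entropy if and only if arbitrarily fine tessellations have positive prior probability. Nothing else is required of the point process.
2. Suppose that the number $K$ of points is unbounded with a Poisson-type tail, and that the points are separated for each $K$ and become dense as $K$ grows. Then the posterior is strongly consistent at *every* density. If the mesh is $o(1/\log K)$, then for *every distribution* the Bayes level sets converge to those of its absolutely continuous part, at each level without a plateau.
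3. For the homogeneous Poisson process on a square, the posterior is inconsistent at a residual set of densities.

**Key words:** Bayesian nonparametric estimation, level sets, universal consistency, Markov random field, Voronoi tessellation.

**AMS subject classification:** Primary 62G20, 62G07; Secondary 62M30, 60D05.

## 1 Introduction

Let $X^{(n)}=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P$ on a bounded set $E\subset\mathbb R^2$. When $P$ has a density $f_0$, the level sets $G_\lambda=\{f_0\ge\lambda\}$ describe its modes and clusters. Gayraud and Rousseau, in the paper cited below as [GR], estimate these sets with a prior on Voronoi step functions. They prove strong consistency of the posterior under three conditions: a tail bound on the number of tiles (C1), absolute continuity of the generating points (C2), and a bound on neighbouring heights (C3). Their proof uses the theorem of Barron, Schervish and Wasserman (1999). It requires $f_0$ to lie in the Kullback–Leibler support of the prior, and hence to have finite entropy.

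Later Bayesian work on level sets obtains more by assuming more. Gayraud and Rousseau (2005) and Li and Ghosal (2021) derive rates for smooth functions. Buch, Dewaskar and Dunson (2024) and Bariletto and Walker (2026) start from uniform convergence of the density. The standard consistency criteria, including that of Walker (2004), combine the Kullback–Leibler condition with a restriction on the spread of the prior; see Ghosal and van der Vaart (2017).

Each requirement has been removed in other settings. Coram and Lalley (2006) need no tail condition on the number of pieces in one-dimensional binary regression with independent heights, apart from one exceptional truth. Tail-free priors are consistent at every distribution in the weak topology (Freedman, 1963), which does not control level sets. Baraud and Birgé (2020) avoid Kullback–Leibler conditions by replacing the likelihood. Kernel and histogram estimates are consistent at every density (Devroye and Györfi, 1985).

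We ask which assumptions the ordinary posterior of [GR] really needs. Under finite entropy we find a necessary and sufficient condition on the point process. We then give point processes for which no assumption on $P$ is needed, and show that the Poisson process is not among them. We know of no earlier result of these kinds for Voronoi priors or for Bayesian level sets. The theorems concern the Gaussian field of [GR] on a convex window, and give no rates.

The main tool is a law of large numbers that is uniform over all tessellations, whatever their number of tiles. Outside the Kullback–Leibler support, we combine it with the score equation of the conditional posterior mode.

Section 2 defines the estimate, Section 3 states the results and Section 4 discusses the hypotheses. Proofs are in Section 5 and the Appendix.

## 2 Definition of the Bayesian estimate

### 2.1 Construction of the prior

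Let $E\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $\mu$ be Lebesgue measure on $E$. Let $\xi=(\xi_1,\dots,\xi_K)$, $K\ge1$, be a random finite family of distinct points of $E$, called nuclei. Their tiles are
$$V_i=\{x\in E:|x-\xi_i|\le|x-\xi_j|\text{ for all }j\}.$$
Write $d_{ij}=|\xi_i-\xi_j|$, and write $i\sim j$ if the edge $e_{ij}=V_i\cap V_j$ has positive length $|e_{ij}|$. This graph is planar and connected. The mesh of $\xi$ is $r(\xi)=\max_{x\in E}\operatorname{dist}(x,\xi)$.

We identify $\psi\in\mathbb R^K$ with the function equal to $\psi_i$ on $V_i$, with ties going to the least index. Summing over unordered pairs, put
$$W(\psi,\psi')=\sum_{i\sim j}\frac{(\psi_i-\psi_j)(\psi'_i-\psi'_j)}{d_{ij}},\qquad W(\psi)=W(\psi,\psi).$$
Fix $\gamma>0$. Given $\xi$, let $\theta_1=0$ and let $(\theta_2,\dots,\theta_K)$ have density proportional to $e^{-\gamma W(\theta)}$. The prior $\pi$ is the law of $(\xi,\theta)$, and
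$$f=f_\theta=e^\theta\Big/\int_E e^\theta\,d\mu .$$
This is the prior of [GR, Section 2.1], with the point process left arbitrary.

### 2.2 Loss function and Bayes estimate

Under the loss $L(G,G')=\mu(G\triangle G')$, the Bayes estimate found in [GR] is
$$\hat G_\lambda=\{x\in E:\pi(f(x)\ge\lambda\mid X^{(n)})\ge1/2\}.$$
For an arbitrary probability $P$ on $E$, write its Lebesgue decomposition as $P=f_0\mu+P^s$, and set $G_\lambda=\{f_0\ge\lambda\}$. Its entropy is $H(P)=\int f_0\log f_0\,d\mu$ if $P^s=0$, and $H(P)=\infty$ otherwise.

## 3 Main results

The posterior is *strongly consistent* at a density $f_0$ if, for every $\varepsilon>0$,
$$\pi(\|f-f_0\|_1>\varepsilon\mid X^{(n)})\to0\quad\text{a.s. }[P].$$
This is equivalent to the Hellinger consistency considered in [GR]. We use the following conditions on the point process.

**D1** $\pi(r(\xi)<\varepsilon)>0$ for every $\varepsilon>0$.

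**D2** For some $c>0$, $\pi(K\ge k)\le e^{-ck\log k}$ for all large $k$.

**D3** $K$ is unbounded, and there are numbers $\delta_k>0$ and $r_k\to0$ such that $\min_{i\ne j}d_{ij}\ge\delta_K$ and $r(\xi)\le r_K$, $\pi$-almost surely.

Condition C1 of [GR] implies D2, and D3 implies D1.

**Theorem 1.** *For any point process, the following are equivalent:*

*(i) D1 holds;*

*(ii) the posterior is strongly consistent at every density of finite entropy;*

*(iii) the posterior is strongly consistent at every smooth positive density.*

The next result removes the entropy condition.

**Theorem 2.** *Assume D2 and D3.*

*(a) The posterior is strongly consistent at every density.*

*(b) If also $r_k\log k\to0$, then for every probability $P$ on $E$ and every $\varepsilon>0$,*
$$\pi\Big(\int\min(1,|f-f_0|)\,d\mu>\varepsilon\;\Big|\;X^{(n)}\Big)\to0\quad\text{a.s. }[P].\tag{1}$$

**Corollary.** *Suppose that (1) holds for every $\varepsilon>0$. This is the case under D1 if $H(P)<\infty$, and in both settings of Theorem 2. Then almost surely, for all $\lambda>0$ simultaneously,*
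$$\mu(\{f_0>\lambda\}\setminus\hat G_\lambda)+\mu(\hat G_\lambda\setminus\{f_0\ge\lambda\})\to0 .$$
*In particular, $L(\hat G_\lambda,G_\lambda)\to0$ whenever $\mu(f_0=\lambda)=0$.*

Finally, D3 cannot be replaced by D1 in Theorem 2(a).

**Theorem 3.** *Let $E=[0,1]^2$, and let $\xi$ be a homogeneous Poisson process conditioned on $K\ge3$. There is a dense $G_\delta$ set of densities, for the $L^1$ distance, each element $f_0$ of which satisfies*
$$\limsup_{n\to\infty}\ \mathbb E_{f_0}\,\pi(\|f-f_0\|_1\ge\varepsilon\mid X^{(n)})=1\quad\text{for some }\varepsilon>0.$$

Almost everywhere positive densities also form a dense $G_\delta$, so $f_0$ can be taken positive. Proposition 1 of [GR] is stated without an entropy assumption. Theorem 3 shows that it needs some assumption on $f_0$, even for the prior proposed there. This comment concerns [GR]; we have not compared it with the later journal article (Gayraud and Rousseau, 2007).

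## 4 Remarks

### 4.1 Generality of conditions D1–D3

Theorem 1 allows arbitrarily heavy tails for $K$, lattice configurations and arbitrary clustering.

For Theorem 2, condition a homogeneous Poisson process on
$$K\ge3,\qquad \min_{i\ne j}d_{ij}\ge\delta/K,\qquad r(\xi)\le RK^{-1/3}.$$
For every large $k$, an open set of nearly regular $k$-point configurations satisfies these constraints, so all hypotheses of Theorem 2 hold. Given $K\ge3$, the probability of the constraints tends to one as $\delta\to0$ and $R\to\infty$. Thus deleting an event of arbitrarily small prior probability turns the prior of Theorem 3 into one that is consistent at every density.

### 4.2 Other distributions of the heights

Under D1 and D2, consistency at densities of finite entropy holds for any conditional law of $(\theta_2,\dots,\theta_K)$ with full support. Condition C3 is therefore unnecessary. This follows from a standard counting argument, in the spirit of Lugosi and Nobel (1996).

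Take a histogram density $g$ with $J$ cells and $\|g-f_0\|_1\le\varepsilon/4$. If $\|f-f_0\|_1>\varepsilon$, the set $A=\{f>g\}$ satisfies $\int_A(f-f_0)\ge\varepsilon/4$. The allocation of $n$ points to tiles is determined by the signs of $nK^2$ linear forms in $(\xi_j,|\xi_j|^2)_{j\le K}$. For $K\le k=\tau n/\log n$, the sets $A$ therefore have at most $n^{Ck}2^{Jk}$ traces on $n$ points.

Reject $f_0$ when the empirical measure differs from $P$ by more than $\varepsilon/8$ on one of these sets. For small $\tau$, inequality (9) below and Hoeffding's inequality make both errors exponentially small. By D2, $\pi(K>k)$ is exponentially small too. The proof of Lemma 4 shows that $f_0$ is in the Kullback–Leibler support. These three facts imply consistency (Ghosal and van der Vaart, 2017, Theorem 6.17).

### 4.3 Plateaus

For a given $\lambda>0$, no estimator $\hat G$ is consistent for $G_\lambda$ at all bounded densities. The last restriction in the Corollary therefore cannot be dropped by changing the method.

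To see this, fix $A\subset E$ with $0<\mu(A)<\min(\mu(E),1/\lambda)$. The densities that lie between $\lambda/2$ and $\lambda$ on $A$ and are constant elsewhere form a weak\* compact metrizable set. On this set $f\mapsto\mathbb E_f\,\mu(\hat G\cap A)$ is continuous, as one sees by approximating the integrand in $L^1(E^n)$ by sums of products. Consistency would make $T(f)=\mu(A\cap\{f=\lambda\})$ a pointwise limit of continuous functions. By Baire's theorem, its continuity points would be dense.

However, $T$ vanishes on a dense set. Moreover, every $f$ is a weak\* limit of densities with values in $\{\lambda/2,\lambda\}$ on $A$, along which $T\to\int_A(2f/\lambda-1)$. Thus $T$ has at most one continuity point.

## 5 Proofs

Constants $c,C$ depend only on $E$ and $\gamma$ unless otherwise indicated. In particular, they never depend on $\xi$. We write $P_n$ for the empirical measure and $\mathcal J$ for the Kullback–Leibler divergence.

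### 5.1 Preliminary lemmas

Convexity gives $\mu(B(x,s)\cap E)\ge cs^2$ for $x\in E$ and $s\le2\operatorname{diam}E$. The triangles with apex $\xi_i$ and bases $e_{ij}$ lie in $V_i$, have heights $d_{ij}/2$ and do not overlap. Hence
$$\sum_{j:\,j\sim i}d_{ij}|e_{ij}|\le4\mu(V_i).\tag{2}$$
Let $W_A(\psi)$ be the part of $W(\psi)$ coming from pairs of nuclei in $A$.

**Lemma 1.** *For every $\xi$:*

*(a) if $d_{ij}\le s$, then $|\psi_i-\psi_j|^2\le Cs\,W_{B(\xi_i,4s)}(\psi)$, whether or not $i\sim j$;*

*(b) $\|f_\theta\|_\infty\le C(1+W(\theta))^2$;*

*(c) $\pi(\max\theta-\min\theta\le\eta\mid\xi)\ge c_\eta>0$ for every $\eta>0$, where $c_\eta$ does not depend on $\xi$.*

*Proof.* (a) We follow Morrey's telescoping argument. Let $p$ be a nucleus, $t\le2\operatorname{diam}E$ and $A=E\cap B(p,t)$. Every tile meeting $A$ has its nucleus in $B(p,2t)$. The triangle argument gives $\sum d_{kl}|e_{kl}\cap A|\le Ct^2$, and $|e_{kl}\cap A|\le2t$. By Cauchy–Schwarz, the total variation of $\psi$ in $A$ is at most
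$$\sum_{k\sim l}|\psi_k-\psi_l|\,|e_{kl}\cap A|\le Ct^{3/2}W_{B(p,2t)}(\psi)^{1/2}.$$
On a convex set, the $L^1$ distance from a function to its mean is at most half the diameter times the total variation (Acosta and Durán, 2004). The mean absolute deviation of $\psi$ on $A$ is thus at most $C(tW_{B(p,2t)}(\psi))^{1/2}$.

The same bound holds for the difference between the means at radii $t$ and $t/2$. Summing over dyadic radii, it also holds for the difference between the mean on $A$ and $\psi(p)$. We may assume $s=d_{ij}$, and comparing the means on $E\cap B(\xi_j,s)\subset E\cap B(\xi_i,2s)$ proves (a).

(b) Let $\theta_i=\max\theta$. By (a), $\theta\ge\theta_i-C$ within distance $c/(1+W(\theta))$ of $\xi_i$. Integrate $f_\theta$ over that set.

(c) By (a),
$$\operatorname{Var}(\theta_i-\theta_j\mid\xi)=\sup_\psi\frac{(\psi_i-\psi_j)^2}{2\gamma W(\psi)}\le Cd_{ij}.$$
Choose $2^{-k}\operatorname{diam}E$-nets of $\xi$ with at most $C4^k$ points, starting from $\{\xi_1\}$. Link each point to a nearest point of the preceding net. If all increments along links of level $k$ are at most $c\eta2^{-k/4}$ in absolute value, then $\max|\theta_i|\le\eta/2$. By Šidák's (1967) inequality, the probability that a centred Gaussian vector lies in a symmetric box is at least the product of the marginal probabilities. We may therefore take
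$$c_\eta=\prod_{k\ge1}\Pr\big(|N(0,1)|\le c\eta2^{k/4}\big)^{C4^k}>0.\qquad\square$$

Define
$$\Lambda_n(\xi)=\max_{\theta:\,\theta_1=0}\{P_n\log f_\theta-\gamma W(\theta)/n\}.$$
The criterion is strictly concave and, by Lemma 1(b), tends to $-\infty$ at infinity. Let $\hat\theta$ be its maximizer and $\hat f=f_{\hat\theta}$. Both depend on $\xi$. Put
$$m_n(\xi)=\int\prod_{i\le n}f_\theta(X_i)\,\pi(d\theta\mid\xi),\qquad m_n=\int m_n(\xi)\,\pi(d\xi).$$

**Lemma 2.** *For $n\ge2$, all data and all $\xi$,*
$$W(\hat\theta)\le Cn\log n,\qquad \log\hat f\le C\log n,\qquad -C\le\Lambda_n\le C\log n,\tag{3}$$
$$P_n\psi-\int\hat f\psi\,d\mu=\frac{2\gamma}nW(\hat\theta,\psi)\qquad(\psi\in\mathbb R^K).\tag{4}$$
*Moreover, for every $\eta>0$,*
$$c_\eta e^{-n\eta}\le\frac{m_n(\xi)}{e^{n\Lambda_n(\xi)}}\le1,\qquad \pi(\|f-\hat f\|_1>2\sqrt\eta\mid\xi,X^{(n)})\le\frac{e^{-n\eta}}{c_\eta}.\tag{5}$$

*Proof.* Comparison with $\theta=0$ and Lemma 1(b) give $\gamma W(\hat\theta)/n\le C+2\log(1+W(\hat\theta))$, from which (3) follows. Equation (4) is the first-order condition; both its sides vanish on constants.

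For $\theta=\hat\theta+\zeta$, equation (4) gives the identity
$$nP_n\log f_\theta-\gamma W(\theta)=n\Lambda_n-\gamma W(\zeta)-n\mathcal J(\hat f,f_\theta).$$
Thus $m_n(\xi)e^{-n\Lambda_n}$ is the mean of $e^{-n\mathcal J(\hat f,f_{\hat\theta+\zeta})}$ when $\zeta$ follows the conditional prior. The conditional posterior of $\zeta$ is that prior reweighted by this factor. Since $0\le\mathcal J(\hat f,f_\theta)\le\max\zeta-\min\zeta$, Lemma 1(c) and Pinsker's inequality give (5). $\square$

In particular, the posterior is defined for all data, and
$$\pi(\Lambda_n(\xi)<t\mid X^{(n)})\le e^{nt}/m_n.\tag{6}$$
By (5), it suffices in the consistency proofs to study $\hat f$ in place of $f$.

Set $f_0=\infty$ on a $\mu$-null set carrying $P^s$, and let
$$\Omega_n=\{f_0\le n^{1/20}\},\qquad \nu_n=(P_n-P)(\,\cdot\cap\Omega_n).$$
Call $\xi$ *untied* if no observation with $f_0(X_i)<\infty$ belongs to two tiles. By Fubini's theorem, almost surely, $\xi$ is untied with prior probability one, and hence with posterior probability one. We consider only such $\xi$ from now on.

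**Lemma 3.** *For every $P$, with probability at least $1-C\exp(-n^{1/10})$, the inequality*
$$\Big|\int\psi\,d\nu_n\Big|\le Cn^{-1/20}\Big(\|\psi\|_\infty+\sqrt{W(\psi)/n}\Big)$$
*holds simultaneously for all $K$, all untied $\xi$ and all $\psi\in\mathbb R^K$.*

The proof is in the Appendix. By Borel–Cantelli, the inequality almost surely holds for all large $n$.

**Lemma 4.** *Under D1, for every $P$ and every real $t<H(P)$, $\pi(\Lambda_n(\xi)<t\mid X^{(n)})\to0$ almost surely.*

*Proof.* The Donsker–Varadhan formula states that $H(P)=\sup_gP\log g$, over continuous positive densities $g$ on $E$. Choose $g$ and $\eta>0$ with $P\log g>t+2\eta$.

If $r(\xi)$ is small and each $\theta_i$ is close to $\log g(\xi_i)-\log g(\xi_1)$, then $\sup_E|\log f-\log g|\le\eta$. By D1, this event has prior probability $p>0$. Hence $m_n\ge p\,e^{n(P_n\log g-\eta)}$. Apply (6) and the strong law. $\square$

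### 5.2 Proof of Theorem 1

*(i) implies (ii).* Fix $\eta>0$ and put $\psi=\log(\hat f+\eta)$. This is a 1-Lipschitz function of $\hat\theta$. By (3), $W(\psi)\le Cn\log n$ and $\|\psi\|_\infty\le C\log n$ for large $n$. Lemma 3 gives, uniformly in $\xi$,
$$|(P_n-P)\psi|\le Cn^{-1/20}\log n+C(\log n)(P_n+P)(\Omega_n^c).$$
For any fixed $b>1$ and large $n$,
$$(\log n)1_{\Omega_n^c}\le20(\log f_0)1_{\{f_0>b\}}.$$
Finite entropy and the strong law therefore show that the bound tends to zero almost surely.

By Lemma 4, with posterior probability tending to one, $P_n\log\hat f\ge\Lambda_n\ge H(P)-\eta$. On this event, for large $n$, $P\log(\hat f+\eta)\ge H(P)-2\eta$. It follows that
$$\mathcal J\Big(f_0,\frac{\hat f+\eta}{1+\eta\mu(E)}\Big)\le(2+\mu(E))\eta .$$
Pinsker's inequality gives $\|\hat f-f_0\|_1\le C(\sqrt\eta+\eta)$, which proves (ii). Clearly (ii) implies (iii).

*(iii) implies (i).* A planar convex set $V$ lies in a strip of width $2\mu(V)/\operatorname{diam}V$. Hence $\mu(V\cap B(z,s))\le4s\mu(V)/\operatorname{diam}V$. Summing over tiles, every step density on $\xi$ satisfies
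$$\int_{B(z,s)}f\,d\mu\le8s/a\qquad\text{if }\operatorname{dist}(z,\xi)\ge a\ge2s.\tag{7}$$
If D1 fails, then $r(\xi)\ge2a$ almost surely for some $a>0$. Take an $a$-net $z_1,\dots,z_J$ of $E$ and put $s=a/(32J)$. Choose a smooth positive density $f_0$ giving mass at least $1/(2J)$ to each $B(z_l,s)$. Almost every $\xi$ is at distance at least $a$ from some $z_l$. By (7), $\|f-f_0\|_1\ge1/(4J)$ with prior probability one, so (iii) fails. $\square$

### 5.3 Proof of Theorem 2

By Theorem 1, we may assume $H(P)=\infty$.

**1. The number of tiles.** If $K\le k_0$, the separation in D3 bounds the areas of the tiles from below. Then $\Lambda_n$ is bounded above by a constant depending on $k_0$. By Lemma 4, $\pi(K\le k_0\mid X^{(n)})\to0$ almost surely for every $k_0$.

By (3) and (5), $m_n(\xi)/m_n\le e^{Cn\log n}$. Thus D2 gives $\pi(K>An\mid X^{(n)})\to0$ for some constant $A$. We may restrict attention to $k_0<K\le An$. The $o(1)$ terms below are uniform over such $\xi$.

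There are at most $3K$ neighbouring pairs, and each has $d_{ij}\le2r_K$. If $u$ is the vector of values at the nuclei of a fixed $\ell$-Lipschitz function, then
$$W(u)/n\le6\ell^2\kappa_n,\qquad \kappa_n=\max_{k\le An}kr_k/n\to0.\tag{8}$$

**2. A lower bound for $\hat f$.** Fix $\eta\in(0,1)$ and a positive Lipschitz function $g$ with $\|g-f_0\|_1\le\eta$. Put $u_i=\log g(\xi_i)$. For $k_0$ large, $\|e^u-f_0\|_1\le2\eta$. Define
$$\psi=\phi(\log\hat f-u),\qquad\phi(v)=\min\{0,\tanh(v/4)\}.$$
Since $\phi$ is nondecreasing and 1-Lipschitz, $W(\hat\theta-u,\psi)\ge W(\psi)$ term by term. Consequently
$$W(\hat\theta,\psi)\ge W(\psi)+W(u,\psi)\ge-W(u)/4 .$$
Also $-1\le\psi\le0$, and $W(\psi)=O(n\log n)$ by (3) and (8). Using (4), then $\psi\le0$, then Lemma 3, we get
$$\int\hat f\psi\,d\mu\le P_n\psi+o(1)\le P_n(\psi1_{\Omega_n})+o(1)=\int f_0\psi\,d\mu+o(1).$$
For $s,t>0$ we have $(s-t)\phi(\log(s/t))=(\sqrt t-\sqrt s)_+^2$. Hence
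$$\int(e^{u/2}-\hat f^{1/2})_+^2\,d\mu=\int(\hat f-e^u)\psi\,d\mu\le2\eta+o(1).$$
By Cauchy–Schwarz,
$$\int(f_0-\hat f)_+\,d\mu\le C\sqrt\eta+o(1).$$
If $P^s=0$, the left side equals $\|\hat f-f_0\|_1/2$. This proves (a).

**3. The singular part.** Suppose $P^s\ne0$ and $r_k\log k\to0$, so that $\kappa_n\log n\to0$. Choose a nonempty compact null set $F$ with $P^s(F^c)\le\eta$. For small $s$, the Lipschitz function $\chi=\min(1,\operatorname{dist}(\cdot,F)/s)$ satisfies $P^s\chi\le\eta$ and $\mu(\chi<1)\le\eta$.

Apply (4) to the vector $(\chi(\xi_i))_i$. By Cauchy–Schwarz, (3) and (8), its right side is $O(\sqrt{\kappa_n\log n})=o(1)$. For $k_0$ large, the corresponding step function is uniformly within $\eta$ of $\chi$. Since $P_n\chi\to P\chi$, we obtain $\int\chi(\hat f-f_0)\,d\mu\le3\eta+o(1)$. Therefore
$$\int\min(1,|\hat f-f_0|)\,d\mu\le\eta+\int\chi(\hat f-f_0)\,d\mu+2\int(f_0-\hat f)_+\,d\mu\le C\sqrt\eta+o(1).$$
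This proves (b). $\square$

### 5.4 Proof of the Corollary

We adapt the argument of [GR, Proposition 2]. Let $0<\varepsilon\le1$. If $x\in\hat G_\lambda\triangle G_\lambda$ and $|f_0(x)-\lambda|\ge\varepsilon$, then $\pi(|f(x)-f_0(x)|\ge\varepsilon\mid X^{(n)})\ge1/2$. The set of such $x$ has measure at most
$$\frac2\varepsilon\,\mathbb E^\pi\Big[\int\min(1,|f-f_0|)\,d\mu\;\Big|\;X^{(n)}\Big].$$
This bound does not depend on $\lambda$, and tends to zero almost surely by (1). Finally, $\mu(0<|f_0-\lambda|<\varepsilon)\to0$ as $\varepsilon\to0$. $\square$

### 5.5 Proof of Theorem 3

We add to a given density a small mass on thin strips, which can be fitted cheaply only if all nuclei lie near the boundary. A category argument, as in Freedman (1965), then produces fixed densities.

Let $\beta(x)=\operatorname{dist}(x,\partial E)$. For integers $J\ge0$, $B=2^{J+2}$ and $M\ge B$, put
$$w=1/(BM),\qquad n=BM^2.$$
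The diagonals cut $E$ into four triangles. Let $s(x)$ be the distance to $\mathbb Z/M$ of $x_1$ in the top and bottom triangles, and of $x_2$ in the other two. The function $s$ is 1-Lipschitz. Let $U$ be the uniform distribution on $S=\{s\le w\}$. Its density is at most $CB$, and $U\to\mu$ weakly as $M\to\infty$, uniformly in $B$.

**Lemma 5.** *For all $A,\sigma>0$ there is $B_0$ with the following property. If $M\ge B\ge B_0$ and*
$$\int\log\frac{1+f_\theta}B\,dU-\frac{\gamma W(\theta)}n\ge-A,$$
*then $\max_i\beta(\xi_i)<\sigma$.*

The proof is in the Appendix.

**1. A good configuration.** Let $Y$ consist of the points $y\in\partial E$ with $s(y)=2^jw$ for some $0\le j\le J$. Call $j$ the level of $y$. There are $8M$ points of each level. Place one nucleus within $w^2/8$ of each $y\in Y$, and give it the unnormalized height $1+B4^{-j}$.

A neighbouring pair with levels $j'<j$ is at distance at least $2^{j-2}w$, and its log-heights differ by at most $j\log4$. By planarity, at most $24M(j+1)$ pairs have larger level $j$. Thus
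$$W(\theta)\le\frac{CM}w\sum_j(j+1)j^22^{-j}\le Cn .$$

Let $x$ lie in the bottom triangle and in the tile associated with $y$. Then $|x-y|^2\le\operatorname{dist}(x,Y)^2+w^2$. Reflecting $y$ to the bottom side by a symmetry of the square preserves its level and does not increase $|x-y|$. Some point of $Y$ on the bottom side has abscissa within $\max(w,s(x)/2)$ of $x_1$. It follows that
$$|s(y)-s(x)|\le s(x)/2+2w.$$
Since $s(y)\ge w$, the height at $x$ is within constant factors of $1+Bw^2/(s(x)+w)^2$. The same holds in the other triangles. The integral of this function is at most $C$, so $f_\theta\ge c$ on $E$ and $f_\theta\ge cB$ on $S$. Hence
$$\Lambda_n(\xi)\ge P_n(S)\log B-C .$$
For fixed $B$, these configurations have prior probability $e^{-O(M\log M)}=e^{-o(n)}$.

**2. The posterior moves the nuclei to the boundary.** Fix a bounded density $g$ and $\delta,\sigma\in(0,1)$. Sample from $P=(1-\delta)g\mu+\delta U$, keep $B$ fixed and let $M\to\infty$. By Step 1 and (5), with probability tending to one,
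$$m_n\ge\exp\{n(\delta\log B-C_0)\},$$
where $C_0$ does not depend on $B$. By (6), the posterior concentrates on $\Lambda_n\ge\delta\log B-C_0-1$.

The density of $P$ is bounded uniformly in $M$, so $\Omega_n=E$ eventually. Lemma 3 and (3) give, with probability tending to one and uniformly in $\xi$,
$$P_n\log\hat f\le P\log(1+\hat f)+1\le\|g\|_\infty+\delta\int\log(1+\hat f)\,dU+1 .$$
Thus, with posterior probability tending to one, $\hat\theta$ satisfies the hypothesis of Lemma 5 with $A=(C_0+2+\|g\|_\infty)/\delta$. This constant does not depend on $B$. Choosing $B\ge B_0$, we obtain
$$\mathbb E_P\,\pi(\max_i\beta(\xi_i)\ge\sigma\mid X^{(n)})\to0 .$$
The density of $P$ is within $2\delta$ of $g$ in $L^1$.

**3. Category.** Let $O_k$ be the set of densities $f_0$ such that, for some $n\ge k$,
$$\mathbb E_{f_0}\,\pi(\max_i\beta(\xi_i)\ge1/k\mid X^{(n)})<1/k .$$
For fixed $n$ this expectation is continuous in $f_0$, so $O_k$ is open. It is dense by Step 2.

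Let $z$ be the centre of $E$, and let $O$ be the set of densities with $\int_{B(z,t)}f_0>32t$ for some $0<t\le1/8$. This set is open, and adding a small narrow peak shows that it is dense. By (7) with $a=1/4$, each $f_0\in O$ is at positive distance from the set of step densities with $\max_i\beta(\xi_i)\le1/4$. By Baire's theorem, $O\cap\bigcap_kO_k$ is the required dense $G_\delta$. $\square$

## 6 Appendix: Proofs of Lemmas 3 and 5

### 6.1 Proof of Lemma 3

Put $b=n^{1/20}$ and $h=n^{-2/5}$. Cover $E$ by $N\le Ch^{-2}$ disjoint half-open grid squares of side $h$.

**1. The random event.** Let $\mathcal A_m$ be the class of sets
$$F\cap(F'\triangle C_1\triangle\cdots\triangle C_m).$$
Here $F,F'$ are unions of squares. Each $C_l$ is the intersection of a half-plane with the union of the squares whose closures meet some segment.

A segment meets a closed square exactly when its line meets the square and both its coordinate projections meet those of the square. There are therefore only polynomially many such unions of squares, and $\mathcal A_m$ has at most $4^Nn^{Cm}$ traces on $n$ points.

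For a class with at most $T$ traces on any $n$ points, the Vapnik–Chervonenkis inequality states that
$$\Pr\Big(\sup_A|(P_n-P)(A)|>t\Big)\le8Te^{-nt^2/32}\tag{9}$$
(Devroye, Györfi and Lugosi, 1996, Theorem 12.5). Apply it to the sets $A\cap\Omega_n$ and sum over $m$. Outside an event of probability $Ce^{-h^{-2}}$, for all $m\ge0$,
$$\sup_{A\in\mathcal A_m}|\nu_n(A)|\le C\sqrt{\frac{h^{-2}+m\log n}n}\le Cn^{-1/10}+Cmh^2.\tag{10}$$
By Chernoff's bound, outside a further event of probability $Ne^{-n^{1/4}/3}$, every square $Q$ satisfies
$$|\nu_n|(Q)\le(P_n+P)(Q\cap\Omega_n)\le3bh^2.\tag{11}$$
The rest of the proof is deterministic.

Let $Q^+$ be the closed $2h$-neighbourhood of $Q$. At most $C/h$ squares have $Q^+\not\subset E$. By (11), they contribute at most $Cbh\|\psi\|_\infty$ to $|\int\psi\,d\nu_n|$. Call any other square *near* if $Q^+$ contains a nucleus, and *far* otherwise.

**2. Near squares.** All tiles meeting a near square $Q$ have their nuclei within $Ch$ of it. By Lemma 1(a), the oscillation of $\psi$ on $Q$ is at most $C\sqrt{hW_Q}$, where $W_Q$ now denotes the energy of the pairs within $Ch$ of $Q$. We have $\sum_QW_Q\le CW(\psi)$.

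Replace $\psi$ by a constant on each near square. By (10) with $m=0$, (11) and Cauchy–Schwarz, these squares contribute at most
$$Cn^{-1/10}\|\psi\|_\infty+Cbh^{3/2}\sqrt{W(\psi)}.\tag{12}$$

**3. Far squares.** Fix $t\in\mathbb R$. Call $e_{ij}$ a *cut edge* if exactly one of $\psi_i,\psi_j$ exceeds $t$, and set
$$m_t=\sum_{\text{cut edges}}\min(1,|e_{ij}|/h).$$
Since $\min(1,a)^2\le a$, Cauchy–Schwarz and (2) give
$$\int m_t\,dt=\sum_{i\sim j}|\psi_i-\psi_j|\min(1,|e_{ij}|/h)\le C\sqrt{W(\psi)/h}.\tag{13}$$

Call a far square *bad* if it is within distance $h$ of an endpoint $v$ of a cut edge. The open disc $B(v,h)$ then lies in $E$ and contains no nucleus. An even number of cut edges meet at each vertex in this disc, so we can follow cut edges from $v$ without backtracking.

This path cannot close a cycle inside the disc, because a cycle would enclose a tile and its nucleus. It therefore leaves the disc. The edges used up to its exit contribute at least one to $m_t$, and each has an endpoint within $2h$ of the square. Any edge is counted in this way for at most $C$ squares. Hence there are at most $Cm_t$ bad squares.

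A cut edge meeting the closure of a far square that is not bad has length at least $h$. There are at most $m_t$ such edges in all. Each coincides with its supporting line within that closed square. On the square, add to $1_{\{\psi>t\}}$, modulo two, the indicator of a half-plane bounded by each of these lines. The sum has no jump across any edge, so it is constant off the tile boundaries.

Thus the part of $\{\psi>t\}$ in the far squares that are not bad agrees, off the tile boundaries, with a set in $\mathcal A_m$ for some $m\le m_t$. Those boundaries are $|\nu_n|$-null because $\xi$ is untied. Writing $F$ for the union of the far squares, (10) and (11) give
$$|\nu_n(F\cap\{\psi>t\})|\le Cn^{-1/10}+Cbh^2m_t .$$
Integrate over $|t|\le\|\psi\|_\infty$, and use (13) and $|\nu_n(F)|\le Cn^{-1/10}$. This bounds the contribution of the far squares by (12) as well. Since $bh^{3/2}=n^{-1/20}n^{-1/2}$, the lemma follows. $\square$

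### 6.2 Proof of Lemma 5

Write $f=f_\theta$, $W=W(\theta)$ and $\rho(x)=\operatorname{dist}(x,\xi)$.

**1. A tail inequality.** We first show that, for $\tau>0$ and $r\ge1/M$,
$$U(f>\tau,\ \rho\le r)\le\frac C\tau+C\sqrt{\frac{rBW}{n\tau}}.\tag{14}$$
Let $v=\min\{1,(1+\log(f/\tau))_+\}$. Then $W(v)\le W$, $v=1$ on $\{f>\tau\}$, and the tiles on which $v\ne0$ have total area at most $e/\tau$. Each edge meets $\{\rho\le2r\}$ in length at most $4r$. By (2) and Cauchy–Schwarz, the total variation of $v$ in $\{\rho\le2r\}$ is at most $C\sqrt{rW/\tau}$.

Divide $E$ into vertical columns of width $1/(2M)$. In the top and bottom triangles, $S$ occupies a strip of width $w$ in each column. If $I$ is the horizontal section of a column through $x$, then
$$v(x)\le2M\int_Iv+\operatorname{Var}(v;I),$$
where $\operatorname{Var}$ denotes variation. If $\rho(x)\le r$, then $I\subset\{\rho\le2r\}$. Integrate over such $x$ with respect to $U$, using $Bw=1/M$, and treat the other two triangles with rows. The resulting bound is $C/\tau+CM^{-1}\sqrt{rW/\tau}$, which is (14).

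**2. Consequences of the hypothesis.** Put $Z=\log((1+f)/B)$. Integrating (14) with $r=2$ and $\tau=Be^t$ over $t>0$ gives $\int Z_+\,dU\le C+C\sqrt{W/n}$. The hypothesis then yields
$$\int Z_-\,dU+\gamma W/n\le A+C+C\sqrt{W/n}.$$
So both $W/n$ and $\int Z_-\,dU$ are bounded by a constant $A'$ depending only on $A$ and $\gamma$. With $\tau_t=Be^{-t}/2$, Markov's inequality gives
$$U(f\le\tau_t)\le A'/t\qquad(t>0,\ B\ge2e^t).\tag{15}$$

**3. The limit of the nuclei.** Suppose the lemma fails along a sequence with $B\to\infty$, and hence $M\to\infty$. Along a subsequence, $\xi$ converges in Hausdorff distance to a compact set $\Gamma$ containing a point with $\beta\ge\sigma$. Then $\rho\to\rho_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ uniformly.

By (14), (15) and the weak convergence of $U$ to $\mu$,
$$\mu(\Gamma)\le\liminf U(\rho\le r)\le A'/t+C\sqrt{rA'e^t}.$$
Letting $r\to0$ and then $t\to\infty$ shows that $\mu(\Gamma)=0$.

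Let $x\notin\Gamma$ be an interior point of the bottom triangle at which $\rho_\Gamma$ is differentiable. It has a unique nearest point $p\in\Gamma$, and $\nabla\rho_\Gamma(x)=(x-p)/|x-p|$. Suppose $p_1\ne x_1$. Then there is a small open disc $D$ around $x$, inside the triangle, such that eventually every tile $V$ meeting $D$ has horizontal extent $a\ge|p_1-x_1|/2\ge1/M$.

Such a tile meets at most $CMa$ columns, and its vertical chords have length at most $2\mu(V)/a$. Hence $U(V\cap D)\le C\mu(V)$. Summing over the tiles with $f>\tau_t$ and using (15), we find
$$U(D)\le A'/t+C/\tau_t .$$
In the limit this gives $\mu(D)\le A'/t$ for every $t$, which is impossible. Therefore $\partial_1\rho_\Gamma=0$ almost everywhere in the bottom triangle, and $\rho_\Gamma$ is a function of $\beta$ there.

**4. Conclusion.** The same holds in the other triangles. By continuity across the diagonals, $\rho_\Gamma$ is a function of $\beta$ on all of $E$. Thus $\Gamma=\{\beta\in T\}$ for a closed set $T\subset[0,1/2]$. This set contains a positive number and has empty interior, because $\mu(\Gamma)=0$. It therefore contains some $t>0$ with $(t-\eta,t)\cap T=\emptyset$ for some $\eta>0$.

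For small $\varepsilon$, the points $(t-\varepsilon,t-\varepsilon)$ and $(1/2,t-\varepsilon)$ have the same value of $\beta$. Their distances to $\Gamma$ are $\sqrt2\,\varepsilon$ and $\varepsilon$ respectively. This is a contradiction. $\square$

## References

[GR] Gayraud, G., Rousseau, J. Nonparametric Bayesian estimation of level sets. Working paper, CREST.

Acosta, G., Durán, R.G. (2004) An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.*, **132**, 195–202.

Baraud, Y., Birgé, L. (2020) Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.*, **48**, 3699–3720.

Bariletto, N., Walker, S.G. (2026) Scalable posterior uncertainty for flexible density-based clustering. arXiv:2603.03188.

Barron, A., Schervish, M.J., Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Brezis, H., Strauss, W.A. (1973) Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, **25**, 565–590.

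Buch, D., Dewaskar, M., Dunson, D.B. (2024) Bayesian level set clustering. arXiv:2403.04912.

Coram, M., Lalley, S.P. (2006) Consistency of Bayes estimators of a binary regression function. *Ann. Statist.*, **34**, 1233–1269.

Devroye, L., Györfi, L. (1985) *Nonparametric Density Estimation: The $L_1$ View.* Wiley.

Devroye, L., Györfi, L., Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition.* Springer.

Freedman, D. (1963, 1965) On the asymptotic behavior of Bayes estimates in the discrete case, I and II. *Ann. Math. Statist.*, **34**, 1386–1403, and **36**, 454–456.

Gayraud, G., Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

Gayraud, G., Rousseau, J. (2007) Consistency results on nonparametric Bayesian estimation of level sets using spatial priors. *TEST*, **16**, 90–108.

Ghosal, S., van der Vaart, A. (2017) *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

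Hu, A.J., Green, A., Tibshirani, R.J. (2022) The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

Li, W., Ghosal, S. (2021) Posterior contraction and credible regions for level sets. *Electron. J. Statist.*, **15**.

Lugosi, G., Nobel, A. (1996) Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, **24**, 687–706.

Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, **62**, 626–633.

Walker, S.G. (2004) New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

*Sources of techniques.* Testing a Laplace-type equation against a monotone function, as in Section 5.3, comes from the $L^1$ theory of elliptic equations (Brezis and Strauss, 1973). The function used there is a one-sided version of the one in rho-estimation (Baraud and Birgé, 2020). The total variation of Voronoi step functions is used, for a different estimator, by Hu, Green and Tibshirani (2022).
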